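# Global Rapid Boundary Stabilization of Nonlinear Parabolic–Elliptic Systems Without Small-Gain Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a one-dimensional parabolic–elliptic system with one Neumann input and one collocated measurement. The nonlinearities act pointwise, are globally Lipschitz, and have one-sided slopes at zero and at infinity. Their size is arbitrary. Sampled nonlinear state feedback achieves global exponential stability at any prescribed rate if each of the two tangent systems, at zero and at infinity, is either cooperative or linear and non-resonant. When both are linear, non-resonance is also necessary. For linear coupling through a coercive elliptic equation, the sign of the coupling decides. If it is nonnegative, every nonlinearity of the class can be stabilized at any rate from the single measurement. If it is negative, some smooth nonlinearity of the class cannot be stabilized by any input.

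## I. Introduction

Parabolic–elliptic systems describe two interacting quantities, one of which relaxes much faster than the other, as in models of chemotaxis and batteries. Alalabi and Morris [1] stabilized a linear system of this type by backstepping, with one input and one measurement, under an inequality on its parameters. Fenza, Labbadi and Ouzahra [2] added globally Lipschitz nonlinearities. Their design needs a small-gain inequality that limits both the Lipschitz constants and the coupling, and they propose weakening the hypotheses on the nonlinearities as future work.

Growth restrictions also appear in Lyapunov and small-gain designs for scalar equations [3], [4]. The scalar design of [5] allows large Lipschitz constants, with interior sensors whose number grows accordingly. For coupled systems, linearization gives local stabilization [6], and controllability is known with distributed inputs [7] or locally from the boundary [8]. The controllability of semilinear coupled systems by a single boundary input is listed as open in [9].

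The first contribution of this paper is a criterion for global stabilization at any rate that involves only the slopes of the nonlinearities at zero and at infinity. It covers all cooperative systems in our class, however strong the nonlinearities and the coupling. The second is an output-feedback version under an observability condition. For linear cooperative coupling we prove that this condition always holds, and we show that the opposite sign admits counterexamples. To our knowledge, these are the first global results for this model with no restriction on size.

As in [2], we consider
$$u_t=u_{xx}-\rho u+f_1(u)+\alpha v+f_2(v),\tag{1}$$
$$0=v_{xx}-\gamma v+\beta u+f_3(u),\tag{2}$$
$$u_x(0,t)=v_x(0,t)=v_x(1,t)=0,\qquad u_x(1,t)=\omega(t),\tag{3}$$
$$u(\cdot,0)=u_0,\qquad y(t)=u(1,t),\tag{4}$$
for $x\in(0,1)$ and $t>0$. Unlike [2], which allows operators on $L^2$, we take the $f_i$ to be functions of a real variable with one-sided slopes. Our feedback laws are sampled, may be discontinuous, use the $f_i$, and are not in closed form.

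The main new mechanism is the following. A rapidly oscillating flux creates a thin layer at $x=1$. The nonlinearity rectifies the oscillation, and the elliptic equation spreads the result over the whole interval. This produces a second, distributed input, for which we obtain only one sign. In a cooperative system one sign is enough.

Several ingredients have precedents:

- Oscillating boundary data were used for stabilization in [10], and large fast inputs generate new directions in [11].
- A nonlinearity restores controllability of a parabolic system in [12].
- We use the cone property of inertial manifold theory [13] and quasi-static deformation [14].
- Topological arguments for perturbed linear control systems go back at least to [15].
- Controllers that alternate probing and steering appear in [16], [17].
- Non-resonance conditions are familiar from linear systems with one boundary input [18].

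## II. Main results

### A. Boundary control for (1)–(4)

Let $X=L^2(0,1)$, with norm $\|\cdot\|$, and let $V=H^1(0,1)$. The Neumann Laplacian $\Delta:V\to V'$ has normalized eigenfunctions $e_n$ and eigenvalues $-\mu_n$, where $\mu_n=n^2\pi^2$ and $n\ge0$. We write $\delta_0,\delta_1$ for the Dirac masses at the endpoints, $u(t)=u(\cdot,t)$, and $y_u(t)=u(1,t)$.

**Assumption 1** (in force throughout). We have $\gamma\ne-\mu_n$ for all $n$. Each $f_i:\mathbb R\to\mathbb R$ is globally Lipschitz with $f_i(0)=0$. The quotient $f_i(r)/r$ has a limit in each of the four regimes $r\to0^\pm$ and $r\to\pm\infty$.

Examples include $\sin r$, $\tanh r$, saturations, dead zones, convex Lipschitz functions vanishing at zero, and their linear combinations. Put
$$R=(\gamma-\Delta)^{-1},\qquad \chi=R\delta_1,$$
$$F(r)=-\rho r+f_1(r),\qquad G(r)=\alpha r+f_2(r),\qquad H(r)=\beta r+f_3(r).$$
For $0<s<\infty$ let $F_s(r)=F(sr)/s$, and let $F_0,F_\infty$ be the limits in $s$. Define $G_s,H_s$ likewise. For $s\in[0,\infty]$, the system $\Sigma_s$ is
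$$u_t=\Delta u+\mathcal N_s(u)+\omega\delta_1,\qquad \mathcal N_s(u)=F_s(u)+G_s(RH_s(u)).\tag{5}$$
System (1)–(4) is $\Sigma_1$, with $v=RH(u)$. A pair $(u,\omega)$ solves $\Sigma_1$ exactly when $(u/s,\omega/s)$ solves $\Sigma_s$. We denote solutions by $u(t;u_0,\omega)$ and call them *free* when $\omega=0$. Fix
$$L=1+\operatorname{Lip}F+\operatorname{Lip}G\,\operatorname{Lip}H\,\|R\|,\qquad \nu=L+1.$$

We call $\Sigma_0$ and $\Sigma_\infty$ the *tangent systems*. Their nonlinearities are linear on each half-line. A tangent system $\Sigma_s$ is:

- *cooperative* if $\gamma>0$ and $G_s,H_s$ are both nondecreasing or both nonincreasing;
- *linear* if $F_s,G_s,H_s$ are linear, with slopes $a,b,c$. It is then *resonant* if $bc$ belongs to
$$\mathcal R_\gamma=\{-(\gamma+\mu_n)(\gamma+\mu_k):n\ne k\};$$
- *admissible* if it is cooperative, or linear and non-resonant.

A linear cooperative system is non-resonant. In the cooperative case we take $G_s,H_s$ nondecreasing, replacing $v$ by $-v$ if necessary. This does not change $\mathcal N_s$.

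A *state feedback* with period $T$ chooses the input on $[kT,(k+1)T)$ as a function of $u(kT)$. An *output feedback* chooses it as a function of $y|_{(0,kT)}$. Both give well-posed closed loops by Lemma 1. The system is *rapidly stabilizable* if, for every $\lambda>0$, there are a feedback and a constant $C$ such that
$$\|u(t)\|+\|v(t)\|+\|\omega\|_{L^2(t,\infty)}\le Ce^{-\lambda t}\|u_0\|\qquad(t\ge0,\ u_0\in X).\tag{6}$$

The first result provides the second input.

**Proposition 1.** *Let a tangent system $\Sigma_s$ be cooperative and not linear. There is $\sigma\in\{-1,1\}$ with the following property. Let $T,\delta>0$, let $\eta\ge0$ be piecewise continuous on $[0,T]$, and let $\mathcal B\subset X\times L^2(0,T)$ be bounded. Then there is $\tilde\omega\in L^2(0,T)$ such that*
$$\|u(T;u_0,\omega+\tilde\omega)-w(T)\|\le\delta\qquad\text{for all }(u_0,\omega)\in\mathcal B,$$
*where*
$$w_t=\Delta w+\mathcal N_s(w)+\omega\delta_1+\sigma\eta(t)\chi,\qquad w(0)=u_0.\tag{7}$$

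The main result of this subsection is the following.

**Theorem 1.**

*(a) If $\Sigma_0$ and $\Sigma_\infty$ are admissible, then (1)–(4) is rapidly stabilizable by state feedback.*

*(b) If one of them is linear and resonant, then for large $\lambda$ no choice of inputs achieves (6).*

In particular, (a) applies whenever $\gamma>0$ and $G,H$ are nondecreasing. If the $f_i$ are bounded and differentiable at zero, the system is rapidly stabilizable by state feedback if and only if
$$\alpha\beta\notin\mathcal R_\gamma\qquad\text{and}\qquad(\alpha+f_2'(0))(\beta+f_3'(0))\notin\mathcal R_\gamma.$$

**Remark 1.** The usual fixed-point argument needs controllability for every bounded potential. This fails even when $\gamma>0$ and the coupling $\kappa$ is positive. Take $\phi=g\cos\pi x\,(1+\cos\pi x)$, with $g>0$ smooth and constant near the endpoints, and put $\psi=\phi''+\kappa R\phi$. If $g$ is concentrated in $(0,\frac12)$, then $\psi(1)>0$. Raising $g(1)$ and adjusting $g'(\frac12)$, by changes small in $L^1$, gives $\psi(1)=\psi(\frac12)=0$. Then $a=1-\psi/\phi$ is bounded, and every solution of $z_t=\Delta z+a(x)z+\kappa Rz+\omega\delta_1$ satisfies $\frac d{dt}\langle z,\phi\rangle=\langle z,\phi\rangle$.

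### B. State observer for (1)–(4)

Under an exponential probing input, fitting the output determines the state to any exponential accuracy.

**Proposition 2.** *Let $\Sigma_0,\Sigma_\infty$ be admissible. For each $m>0$ there is $C_m$ with the following property. If $r>0$ and $u,\hat u$ solve $\Sigma_1$ with input $re^{\nu t}$ and initial norms at most $r$, then for every integer $T\ge1$*
$$\|u(T)-\hat u(T)\|\le C_m\big(e^{-mT}r+\|y_u-y_{\hat u}\|_{L^2(0,T)}\big).\tag{8}$$

The amplitude $r$ must also be found from the output. We call a free solution on $[0,\infty)$ *invisible* if $u(0)\neq0$ and $y_u\equiv0$.

**Proposition 3.** *Suppose that none of $\Sigma_0,\Sigma_1,\Sigma_\infty$ has an invisible solution. For each $m>0$ there is $C_m$ such that every free solution of $\Sigma_1$ satisfies*
$$\|u(T)\|\le C_m\max\{e^{-mT}\|u_0\|,\ \|y_u\|_{L^2(0,T)}\}\qquad(T>0).\tag{9}$$

### C. Output feedback control laws

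**Theorem 2.**

*(a) If $\Sigma_0,\Sigma_\infty$ are admissible and none of $\Sigma_0,\Sigma_1,\Sigma_\infty$ has an invisible solution, then (1)–(4) is rapidly stabilizable by output feedback.*

*(b) If both tangent systems are linear, then (1)–(4) is rapidly stabilizable by output feedback if and only if both are non-resonant and $\Sigma_1$ has no invisible solution.*

For linear coupling, the hypotheses of (a) reduce to a sign condition.

**Theorem 3.** *Let $\gamma>0$, $f_2=f_3=0$ and $\rho\in\mathbb R$.*

*(a) If $\alpha\beta\ge0$, then (1)–(4) is rapidly stabilizable by output feedback for every $f_1$ satisfying Assumption 1.*

*(b) If $\alpha\beta<0$, there are a smooth $f_1$ satisfying Assumption 1 and an initial state from which $\|u(t)\|\to\infty$ for every $\omega\in L^2_{\rm loc}$.*

## III. Proof of the main results

Lemmas 1–4 are stated and proved in the Appendix.

### A. Proof of Proposition 1

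We omit the index $s$. Since $\gamma>0$, the kernel of $R$ is positive and $\chi(x)=\cosh(\sqrt\gamma x)/(\sqrt\gamma\sinh\sqrt\gamma)$.

**Step 1: Reduction to one impulse.** It suffices to find $\sigma$ such that, for every $\delta>0$, there are $\tau\le\delta$ and $\omega^\delta\in L^2(0,\tau)$ with
$$\|u(\tau;0,\omega^\delta)-\sigma\chi\|\le\delta.\tag{10}$$

Indeed, fix $c\ge0$. The functions $u(\cdot;u_0,\omega+c\omega^\delta)-u(\cdot;0,c\omega^\delta)$ and $u(\cdot;u_0,\omega)$ both start at $u_0$. Both solve an equation $z_t=\Delta z+g+\omega\delta_1$ with $\|g\|\le L\|z\|$. They are bounded by Lemma 1(b), so they differ by $O(\tau)$. By homogeneity,
$$u(\tau;u_0,\omega+c\omega^\delta)=u(\tau;u_0,\omega)+c\sigma\chi+O(\delta),$$
uniformly for bounded $(u_0,\omega)$. Thus any finite sequence of jumps $c_j\sigma\chi$ can be approximated.

Take jumps at $t_j=jT/n$ with $c_j=\int_{t_{j-1}}^{t_j}\eta$. As $n\to\infty$,
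$$\sum_{t_j\le t}c_je^{(t-t_j)\Delta}\chi\to\int_0^t\eta(t')e^{(t-t')\Delta}\chi\,dt'$$
uniformly in $t$. By Gronwall's inequality, the solutions with jumps converge to the solution of (7), uniformly on $\mathcal B$.

**Step 2: Impulses from boundary layers.** Fix $\tau>0$ and $0\le\zeta\in C_c^\infty(0,\tau)$ with $\int\zeta=1$. Call a family $\ell_\varepsilon(x,t)$ *negligible* if
$$\sup_t\int_0^1|\ell_\varepsilon(x,t)|(1-x)^{1/2}dx\to0\qquad(\varepsilon\to0).$$
In that case $\ell_\varepsilon-(\int_0^1\ell_\varepsilon\,dx)\delta_1\to0$ in $L^\infty(0,\tau;V')$, because $|\varphi(x)-\varphi(1)|\le(1-x)^{1/2}\|\varphi'\|$.

Suppose that $p=p_\varepsilon$ is $C^2$, vanishes at $t=0$ and $t=\tau$, satisfies $p_x(0,\cdot)\to0$ uniformly, and obeys
$$p_{xx}-p_t+\mathcal N(p)=g_\varepsilon+\ell_\varepsilon,\qquad g_\varepsilon\rightharpoonup\Gamma\zeta\chi\ \text{ in }L^2(0,\tau;X).\tag{11}$$
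Here $\ell_\varepsilon$ is negligible, and $\Gamma\neq0$ is independent of $\tau$ and $\zeta$. Apply the input $\omega=p_x(1,\cdot)-\int_0^1\ell_\varepsilon\,dx$ from the zero state. Then $z=u-p$ solves
$$z_t=\Delta z+[\mathcal N(p+z)-\mathcal N(p)]+g_\varepsilon+o(1)\quad\text{in }L^2(0,\tau;V').$$

Without the bracket, the solution converges in $C([0,\tau];X)$ to $\Gamma\int_0^t\zeta(t')e^{(t-t')\Delta}\chi\,dt'$, by compactness of the Duhamel operator on $L^2(0,\tau;X)$. The bracket has norm at most $L\|z\|$. Since $u(\tau)=z(\tau)$, Gronwall's inequality gives
$$\limsup_{\varepsilon\to0}\|u(\tau)-\Gamma\chi\|\le|\Gamma|\Big((e^{L\tau}-1)\|\chi\|+\sup_{t\le\tau}\|e^{t\Delta}\chi-\chi\|\Big).$$
Taking $\tau$ small and dividing the input by $|\Gamma|$ yields (10), with $\sigma=\operatorname{sgn}\Gamma$.

To construct $p$, put $\xi=(1-x)/\varepsilon$ and $\theta=t/\varepsilon^2$. A bar denotes the mean in $\theta$, and integrals in $\xi$ are over $(0,\infty)$. Terms of size $O(\varepsilon^{-1}e^{-\xi/2})$ are negligible. The formula
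$$Rf(x)=\chi(x)\int_0^1\cosh(\sqrt\gamma(1-x'))f(x')\,dx'-\int_0^x\frac{\sinh(\sqrt\gamma(x-x'))}{\sqrt\gamma}f(x')\,dx'$$
shows that, for $|\Theta(\xi)|\le Ce^{-\xi/2}$,
$$R\Theta=\Big(\varepsilon\int\Theta\,d\xi+\frac{\gamma\varepsilon^3}2\int\xi^2\Theta\,d\xi\Big)\chi+O(\varepsilon^5+\varepsilon^2e^{-\xi/2}).\tag{12}$$
We also use the following inequality, valid for Lipschitz $f$ with $f(0)=0$:
$$|f(r+r')-f(r)-f(r')|\le2\operatorname{Lip}f\,\min(|r|,|r'|).\tag{13}$$

**Step 3: $G\circ H\not\equiv0$, and $G$ or $H$ is not linear.** Consider the finite sums
$$\Phi(\xi,\theta)=\operatorname{Re}\sum_{n\ge1}c_ne^{2in^2\theta-(1+i)n\xi},\qquad c_n\in\mathbb C.$$
They solve $\Phi_\theta=\Phi_{\xi\xi}$. Put $h_\Phi(\theta)=\int H(\Phi)\,d\xi$ and $p=\varepsilon^{-1}\zeta\Phi$. The terms $p_{xx}-p_t$ and $F(p)$ are negligible. By (12),
$$G(RH(p))=\zeta\,G(h_\Phi)\chi+O(\varepsilon).$$
Hence (11) holds with $\Gamma=\Gamma(\Phi):=\overline{G(h_\Phi)}$. It remains to make this number nonzero.

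The functions $\Phi(\cdot,0)$ are dense in $L^1(0,\infty)$. Indeed, if a bounded function annihilates them, its Laplace transform vanishes at the points $(1+i)n$. These points violate the Blaschke condition in the half-plane $\operatorname{Re}>\frac12$, where the transform is bounded, so the function is zero. Approximating $e^{-\xi}$ or $-e^{-\xi}$, we obtain $\Phi$ such that $h=h_\Phi$ satisfies $G(h(0))\ne0$.

If $H$ is linear, then $\bar h=0$ and $G(r)=br+d|r|$ with $d\ne0$. Thus $\Gamma(\Phi)=d\,\overline{|h|}\ne0$.

Otherwise $H(r)=cr+d|r|$ with $d\neq0$, so $\bar h=d\int\overline{|\Phi|}\,d\xi\ne0$. Suppose that $\Gamma$ vanishes on all profiles. For $r>0$, consider the profile $\Phi(\xi,\theta)+rn\Phi(n\xi,n^2\theta)$. By (13), its function $h$ equals $h(\theta)+rh(n^2\theta)+o(1)$, uniformly as $n\to\infty$. Passing to the limit gives
$$\int_0^\pi\!\!\int_0^\pi G\big(h(\theta)+rh(\theta')\big)\,d\theta\,d\theta'=0\qquad(r\ge0).$$
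The right derivative at $r=0$ yields
$$\bar h\ \overline{G'(h)1_{\{h\ne0\}}}+\overline{1_{\{h=0\}}}\ \Gamma(\Phi)=0.$$
The second term is zero. The first is not, since $G'\ge0$ and $G'(h(\theta))>0$ near $\theta=0$. This is a contradiction.

**Step 4: $G$ and $H$ are linear, with $\kappa=bc>0$.** Now $F(r)=ar+d|r|$ with $d\ne0$. Put
$$E=e^{2i\theta-(1+i)\xi},\qquad\Phi=\operatorname{Re}E,\qquad J(\theta)=\frac12\int\xi^2\Phi\,d\xi=\operatorname{Re}\frac{e^{2i\theta}}{(1+i)^3}.$$
Then $J'=\int\Phi\,d\xi$. Let $\psi\in C^2$ be the $\pi$-periodic solution of $\psi''+\psi=-|\cos|$. Its mean is $-2/\pi$. The functions
$$Y_1=e^{-\xi}\psi(2\theta-\xi),\qquad Y_2=\operatorname{Re}\frac{\xi E}{2+2i}$$
satisfy $(\partial_\theta-\partial_\xi^2)Y_1=|\Phi|$ and $(\partial_\theta-\partial_\xi^2)Y_2=\Phi$. Define
$$Z=d\zeta Y_1+(a\zeta-\zeta')Y_2,\qquad p=\varepsilon^{-3}\zeta\Phi+\varepsilon^{-1}Z+\kappa\zeta J\chi.$$

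Write $\simeq$ for equality up to negligible terms. Direct differentiation, (13) and (12) give, respectively,
$$\begin{aligned}
p_{xx}-p_t&\simeq-\varepsilon^{-3}\zeta F(\Phi)+\kappa\big((\gamma\zeta-\zeta')J-\varepsilon^{-2}\zeta J'\big)\chi,\\
F(p)&\simeq\varepsilon^{-3}\zeta F(\Phi)+\kappa\zeta F(J)\chi,\\
\kappa Rp&\simeq\kappa\Big(\varepsilon^{-2}\zeta J'+\gamma\zeta J+\int Z\,d\xi\Big)\chi+\kappa^2\zeta J\,R\chi.
\end{aligned}$$
The singular terms cancel in the sum, leaving
$$g_\varepsilon=\kappa\Big(\zeta F(J)+\int Z\,d\xi+(2\gamma\zeta-\zeta')J\Big)\chi+\kappa^2\zeta J\,R\chi.$$
We have $\bar J=0$, $\bar Y_2=0$, $\overline{|J|}=2^{-3/2}\cdot2/\pi$ and $\int\bar Y_1\,d\xi=-2/\pi$. Hence (11) holds with
$$\Gamma=\frac{2\kappa d}{\pi}\big(2^{-3/2}-1\big)\ne0.$$

**Step 5: $G\circ H\equiv0$.** Either $G$ or $H$ is zero, or $H$ takes its values in a half-line on which $G$ vanishes. Since $R$ preserves signs, $\mathcal N=F$ in every case.

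We use the following case of the main theorem of [19]. For globally Lipschitz $F$, the Neumann problem $u_t=u_{xx}+F(u)+k\,1_{(5/4,7/4)}$ on $(0,2)$ can be steered in any time, by a bounded control $k$, from a bounded state exactly onto any regular uncontrolled trajectory.

Steer zero in time $\tau$ onto the trajectory issued from a smooth extension of $\chi$ that satisfies the Neumann conditions. Restrict to $(0,1)$ and take $\omega=u_x(1,\cdot)\in L^2(0,\tau)$. For small $\tau$ this gives (10). ∎

### B. Proof of Theorem 1

For $N$ as in Lemma 2, let $P$ be the projection onto $\operatorname{span}(e_0,\dots,e_{N-1})$. Let $Q=I-P$, and let $B$ be the closed unit ball of $PX$. A continuous map $\Psi:B\to X$ is *linked* if
$$\|Q\Psi\|<\|P\Psi\|\ \text{ on }\partial B\qquad\text{and}\qquad\deg(P\Psi,B,0)\ne0.$$
This property survives uniformly small perturbations. A system *links* if, for every such $N$, there are $T$ and a continuous family $q\in B\mapsto\omega_q\in L^2(0,T)$ for which $q\mapsto u(T;0,\omega_q)$ is linked.

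**Step 1: If both tangent systems link, then (a) holds.** Given $m>0$, choose $N$ with $m_N\ge m$, where $m_N$ is the rate in Lemma 2. By Lemma 1, there is $\delta\in(0,1)$ with the following property. If $\|z_0\|\le\delta$, and $s\le\delta$ or $s\ge1/\delta$, then the family of the corresponding tangent system gives a linked map for $\Sigma_s$ started at $z_0$.

Given $u_0\ne0$, take $s=\|u_0\|/\delta$ if this number lies outside $(\delta,1/\delta)$, and take $s=1/\delta$ otherwise. Then
$$\|u_0\|/\delta\le s\le\|u_0\|/\delta^3.$$
Let $u_q$ solve $\Sigma_1$ from $u_0$ with input $s\omega_q$, extended by zero after $T$. The map $q\mapsto u_q(T)$ is linked. On $[0,T]$, the state and the input are bounded by $C\|u_0\|$.

By Lemma 2(a), $Pu_q(t)\neq0$ for $q\in\partial B$ and $t\ge T$. Homotopy invariance of the degree gives, for each integer $j\ge T$, a point $q_j$ with $Pu_{q_j}(j)=0$. Then $u_{q_j}(t)$ lies outside the cone $\mathcal C_1$ for $T\le t\le j$, and Lemma 2(b) applies. Any limit point of $(q_j)$ provides an input $\Omega_m(u_0)$ such that
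$$\|u(t)\|+\|\omega\|_{L^2(t,\infty)}\le C_me^{-mt}\|u_0\|\qquad(t\ge0).\tag{14}$$
Set $\Omega_m(0)=0$.

Take $m=\lambda+1$ and a period $T'$ with $C_me^{-T'}\le1$. Applying $\Omega_m(u(kT'))$ on each period gives (6), since $\|v\|\le C\|u\|$.

**Step 2: Linear non-resonant systems link.** The map $q\mapsto z_q(1)$ of Lemma 3(b) lies within $1/3$ of the identity. It therefore sends $\partial B$ into $\mathcal C_{1/2}$, and its projection has degree one.

**Step 3: Cooperative systems that are not linear also link.** By Proposition 1, it suffices to obtain a linked map for (7), with $\eta\ge0$ independent of $q$. Reversing the signs of $u,v,\omega$ if necessary, we may assume $\sigma=-1$.

On nonnegative functions, $\mathcal N_s(w)=aw+\kappa Rw$ for some $a\in\mathbb R$ and $\kappa\ge0$. For $\lambda\in\mathbb R$, let $k>0$ be such that $k^2$ is the larger root of
$$(k^2-\gamma)(k^2+a-\lambda)=\kappa.$$
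Then $k^2\ge\max(\gamma,\lambda-a)$, and $k$ is Lipschitz in $\lambda$. Put
$$W_\lambda=\cosh kx\ge1,\qquad\omega^\lambda=k\sinh k,\qquad\eta^\lambda=(k^2+a-\lambda)\,\omega^\lambda\ge0.$$
From $\Delta W_\lambda+\omega^\lambda\delta_1=k^2W_\lambda$ we get $W_\lambda=(\gamma-k^2)RW_\lambda+\omega^\lambda\chi$. Multiplying the latter identity by $k^2+a-\lambda$ gives
$$\lambda W_\lambda=\Delta W_\lambda+aW_\lambda+\kappa RW_\lambda+\omega^\lambda\delta_1-\eta^\lambda\chi.\tag{15}$$
Thus (7) has a positive solution $e^{\lambda t}W_\lambda$ for every real rate $\lambda$. We now pass from fast growth to fast decay along this family.

Let $m=m_N+1$, and define
$$\lambda(t)=\max(\nu-\varepsilon t,-m),\qquad\varrho(t)=\exp\int_0^t\lambda.$$
By (15), $\varrho W_{\lambda(t)}$ solves the linear equation with inputs $\varrho\,\omega^{\lambda(t)}$ and $\eta^*=\varrho\,\eta^{\lambda(t)}\ge0$, up to an error of norm at most $C\varepsilon\varrho$. Lemma 3(c) removes this error by changing the boundary input. The correction to the state is at most $C\varepsilon\varrho$ in $L^\infty$, with $C$ independent of $\varepsilon$.

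Fix $\varepsilon$ small. The corrected function $w^*$, with boundary input $\omega^*$, satisfies
$$w^*(0)=W_\nu,\qquad w^*\ge\varrho/2,\qquad\|w^*(t)\|\le Ce^{-mt}.$$
Being positive, it solves the nonlinear equation (7).

Take $\omega_q,z_q$ from Lemma 3(b) for the operator $\Delta+a+\kappa R$, and extend $\omega_q$ by zero. Let $w_q$ solve (7) from $W_\nu$ with inputs $\omega^*+\varepsilon'\omega_q$ and $\eta^*$. For small $\varepsilon'$, positivity gives $w_q=w^*+\varepsilon'z_q$ on $[0,1]$.

After time 1 the inputs of $w_q$ and $w^*$ agree, so Lemma 2 applies to $d_q=w_q-w^*$. For $q\in\partial B$ and $t\ge1$,
$$d_q(t)\in\mathcal C_{1/2},\qquad\|Pd_q(t)\|\ge c\,e^{-m_Nt},$$
with $c>0$ independent of $q$. The degree of $q\mapsto Pd_q(t)$ remains one. Since $m>m_N$, for large $T$ we have $\|w^*(T)\|<\frac14\|Pd_q(T)\|$ on $\partial B$. Hence $q\mapsto w_q(T)$ is linked.

It remains to start from zero rather than from $W_\nu$. Start from zero at time $-t_0$, and apply the inputs $e^{\nu t}(\omega^\nu,\eta^\nu)$ on $[-t_0,0]$. Comparison with $e^{\nu t}W_\nu$ shows that the state at time zero is within $e^{(L-\nu)t_0}\|W_\nu\|$ of $W_\nu$. For large $t_0$, the endpoint map is still linked. This proves (a).

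**Step 4: Proof of (b).** Let $\Sigma_{s_*}$ be resonant. Two of its eigenvalues coincide, say $\lambda_n=\lambda_k$; see Lemma 3. The eigenfunction $\phi=e_k(1)e_n-e_n(1)e_k$ vanishes at $x=1$. Hence $\frac d{dt}\langle u,\phi\rangle=\lambda_n\langle u,\phi\rangle$ along $\Sigma_{s_*}$, for every input.

Suppose that (6) holds with $\lambda>|\lambda_n|$. Apply it to $u_0=s\phi$ and divide by $s$. The rescaled inputs are bounded in $L^2$. Letting $s\to s_*$ and using Lemma 1(c), we obtain $e^{\lambda_nt}\|\phi\|\le Ce^{-\lambda t}\|\phi\|$ for all $t$. This is impossible. ∎

### C. Proof of Proposition 2

**Step 1: A reference solution.** Let $s_*\in\{0,\infty\}$, and let $a,b,c$ be the slopes of $F_{s_*},G_{s_*},H_{s_*}$ on $(0,\infty)$. The operator $A=\Delta+a+bcR$ is non-resonant. Put $U=(\nu-A)^{-1}\delta_1$.

In the cooperative case $U>0$, by the Neumann series in $(\nu-a-\Delta)^{-1}bcR$. In either admissible case, therefore, $e^{\nu t}U$ solves $\Sigma_{s_*}$ with input $e^{\nu t}$, and it involves only the slopes $a,b,c$.

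The pair $(U,RU)$ solves a linear differential system with constant coefficients, and $U'(1)=1$. Both functions are thus analytic and nonconstant. In particular, their derivatives are nonzero almost everywhere.

**Step 2: Contraction at extreme scales.** Put $z=u-\hat u$. We claim that there is $K$, depending on $m$ but not on $r,u,\hat u$, such that
$$\|z(j+1)\|\le e^{-m}\|z(j)\|+K\|y_z\|_{L^2(j,j+1)}\tag{16}$$
whenever $j\ge K$ and $re^{\nu j}\notin[1/K,K]$.

Otherwise there are counterexamples with $K=n$, $j_n\to\infty$ and $s_n=r_ne^{\nu j_n}\to s_*\in\{0,\infty\}$. Shift time by $j_n$ and divide by $s_n$. We obtain solutions $u_n,\hat u_n$ of $\Sigma_{s_n}$ with input $e^{\nu t}$. By Lemma 1(b), their norms are at most $2e^{\nu t}$ for $t\ge-j_n$.

Compare them with the solutions of $\Sigma_{s_*}$ that have the same states at a fixed time $-t_0$. At time zero, the latter are within $Ce^{(L-\nu)t_0}$ of $U$. Use Lemma 1(c) and then let $t_0\to\infty$. It follows that $u_n$ and $\hat u_n$ converge to $e^{\nu t}U$ in $C([0,1];X)\cap L^2(0,1;V)$. Along a subsequence, they converge in $V$ for almost every $t$. Their elliptic states converge in $V$ to $ce^{\nu t}RU$.

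The difference $z_n$, normalized so that $\|z_n(0)\|=1$, solves
$$\partial_tz_n=\Delta z_n+a_nz_n+b_nR(c_nz_n),\qquad a_n=\int_0^1F_{s_n}'\big(\vartheta u_n+(1-\vartheta)\hat u_n\big)\,d\vartheta.$$
The coefficients $b_n,c_n$ are defined likewise from $G_{s_n},H_{s_n}$. All three are uniformly bounded.

To find their limits, suppose that $\varphi_n\to\varphi$ in $V$, that $\varphi'\neq0$ almost everywhere, and that $F_{s_*}(\varphi)=a\varphi$. Then
$$F_{s_n}'(\varphi_n)\varphi_n'=\big(F_{s_n}(\varphi_n)\big)'\rightharpoonup a\varphi'.$$
Since $\varphi_n'\to\varphi'$ strongly, $F'_{s_n}(\varphi_n)\to a$ weak-$*$ in $L^\infty$. By Step 1, for almost every $t$ we therefore have $a_n(t)\to a$ and $c_n(t)\to c$ weak-$*$. If $c\ne0$, the same argument gives $b_n(t)\to b$.

A subsequence of $z_n$ converges weakly in $L^2(0,1;V)\cap H^1(0,1;V')$ and strongly in $L^2(0,1;X)$. Also $z_n(1)$ converges in $X$, by Lemma 1(b). Since $R$ is compact, the limit $z$ solves $z_t=Az$. When $c=0$, the coupling term tends to zero whatever $b_n$ is.

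The failure of (16) gives $\|z(1)\|\ge e^{-m}$ and $y_z=0$. This contradicts Lemma 3(a).

**Step 3: Iteration.** The number of integers $j\ge0$ not covered by (16) is bounded independently of $r$. For those integers, use $\|z(j+1)\|\le e^L\|z(j)\|$. Iterating gives (8). ∎

### D. Proof of Proposition 3

Choose $N$ with $m_N\ge m$. By Lemma 4, there is $n$ such that
$$\|u(0)\|\le n\|y_u\|_{L^2(0,n)}$$
for every free solution starting in $\mathcal C_1$.

Let $T\ge n$. If $u(T-n)\in\mathcal C_1$, then $\|u(T)\|\le ne^{Ln}\|y_u\|_{L^2(0,T)}$. Otherwise Lemma 2(b) gives $\|u(T)\|\le\sqrt2e^{Ln}e^{-m(T-n)}\|u_0\|$. For $T<n$, use $\|u(T)\|\le e^{Ln}\|u_0\|$. ∎

### E. Proof of Theorem 2

**Step 1: The controller.** Put $m=2\nu+3\lambda+1$, and let $T$ be an integer. The controller repeats the following cycle of length $3T$.

1. On $[0,T]$, apply $\omega=0$. Set $r=C_m\|y\|_{L^2(0,T)}$, with $C_m$ from (9).
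2. On $[T,2T]$, apply $\omega=re^{\nu(t-T)}$. Among the solutions with this input and $\|\hat u(T)\|\le r$, choose one whose misfit $\|y-y_{\hat u}\|_{L^2(T,2T)}$ is within $e^{-mT}r$ of the infimum. If $r=0$, then $\hat u=0$.
3. On $[2T,3T]$, apply the input $\Omega_m(\hat u(2T))$ of (14), and continue $\hat u$ with this input.

**Step 2: Contraction over one cycle.** The constants below are independent of $T$. Lemma 1(b) gives $r\le Ce^{\nu T}\|u_0\|$ and $\|\hat u(2T)\|\le2re^{\nu T}$. Hence, by (14),
$$\|\hat u(3T)\|\le Ce^{(2\nu-m)T}\|u_0\|.$$

If $\|u(T)\|\le r$, the infimum of the misfit is zero. Then (8) gives
$$\|u(3T)-\hat u(3T)\|\le Ce^{(L-m)T}r.$$
If $\|u(T)\|>r$, then (9) gives $\|u(T)\|\le Ce^{-mT}\|u_0\|$. In this case
$$\|u(3T)-\hat u(3T)\|\le2e^{2LT}\|u(T)\|\le Ce^{(2L-m)T}\|u_0\|.$$

In both cases $\|u(3T)\|\le Ce^{-(3\lambda+1)T}\|u_0\|$. For large $T$, this is at most $e^{-3\lambda T}\|u_0\|$. Within a cycle, the state and the $L^2$ norm of the input are bounded by a constant times $\|u_0\|$. Iteration proves (a).

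**Step 3: Proof of (b).** Sufficiency follows from (a) and Lemma 3(a). Non-resonance is necessary by Theorem 1(b).

A controller satisfying (6) must respond to the zero output with the zero input, as the case $u_0=0$ shows. An invisible solution is therefore a closed-loop solution for every such controller. Its initial state lies in $\mathcal C_1$ for large $N$. By Lemma 2(a), it cannot decay at every exponential rate. ∎

### F. Proof of Theorem 3

Put $\kappa=\alpha\beta$. For (a), both tangent systems are cooperative. By Theorem 2, it suffices to exclude invisible solutions.

**Step 1: No invisible stationary profile.** Let $f$ be Lipschitz with $f(0)=0$. We claim that
$$U''+f(U)+\kappa RU=0,\qquad U'(0)=U'(1)=U(1)=0\tag{17}$$
implies $U=0$.

Reflect the interval, so that $U(0)=U'(0)=0$. Put $W=RU$. Then $W''=\gamma W-U$ and $W'(0)=W'(1)=0$. If $\kappa W(0)=0$, uniqueness for the Cauchy problem gives $U=0$.

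Otherwise we may assume $W(0)>0$, after replacing $U$ by $-U$ and $f$ by $-f(-\cdot)$. Then $U''(0)<0$. Let $(0,x_1)$ be the maximal interval on which $U<0$. On it $W''>\gamma W$, so $W'>0$ on $(0,x_1]$. Hence $x_1<1$ and $U(x_1)=0$. The function
$$\mathcal E=\tfrac12U'^2+\int_0^Uf+\kappa UW$$
vanishes at $0$ and has derivative $\kappa UW'<0$ on $(0,x_1)$. But $\mathcal E(x_1)=\frac12U'(x_1)^2\ge0$, a contradiction.

**Step 2: The tangent systems.** Free solutions of $\Sigma_s$ belong to $H^1_{\rm loc}(X)\cap L^2_{\rm loc}(D(\Delta))$ for $t>0$. They satisfy $\frac d{dt}E(u)=-\|u_t\|^2$, where
$$E(u)=\tfrac12\|u_x\|^2-\int_0^1\!\!\int_0^{u(x)}F_s(r)\,dr\,dx-\tfrac\kappa2\langle Ru,u\rangle\ \ge\ -\tfrac L2\|u\|^2.$$

Let $s\in\{0,\infty\}$ and let $u$ be invisible. By Lemma 2(a), $u(t)\neq0$ for all $t$. Put $w=u/\|u\|$. Homogeneity gives $\langle u,u_t\rangle=-2E(u)$, and consequently
$$w_t=\Delta w+\mathcal N_s(w)+2E(w)w,\qquad\frac d{dt}E(w)=-\|w_t\|^2.$$
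Thus $E(w(t))$ converges to a finite limit $E_*$. There are times $t_n\to\infty$ at which $w(t_n)\in D(\Delta)$, $y_w(t_n)=0$ and $w_t(t_n)\to0$.

The sequence $w(t_n)$ is bounded in $H^2$. A subsequence converges in $C^1$ to a solution of (17) of norm one, with $f(r)=F_s(r)+2E_*r$. This contradicts Step 1.

**Step 3: The system $\Sigma_1$.** Let $u$ be invisible, and choose $N$ with $u(0)\in\mathcal C_1$. Then $u(t)\in\mathcal C_1$ for all $t$. If $\|u(t_n)\|$ tended to $0$ or to $\infty$ along a sequence, Lemma 4 would contradict Step 2.

So $\|u(t)\|$ stays between two positive constants, and $E(u(t))$ is bounded below. As in Step 2, a sequence $u(t_n)$ converges to a nonzero solution of (17), now with $f=F$. This contradiction proves (a).

**Step 4: Proof of (b).** Let $\kappa<0$, and put
$$\phi=(1+\cos\pi x)\,e^{\vartheta(1+\cos\pi x)},\qquad\psi=\phi''+\kappa R\phi.$$
Then $\psi(1)=\pi^2+\kappa\langle\phi,\chi\rangle$. As $\vartheta$ runs over $\mathbb R$, the quantity $\langle\phi,\chi\rangle$ increases from $0$ to $\infty$. Choose $\vartheta$ so that $\psi(1)=0$.

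We also have $\psi'(1)=0$, and $\phi\ge c(1-x)^2$ for some $c>0$. Hence $|\psi|\le d\phi$ for some $d>0$. Take
$$f_1(r)=(\rho+1)r+d\big(\sqrt{1+r^2}-1\big),$$
so that $F(r)\ge r+d|r|-d$. Since $\phi(1)=\phi'(0)=\phi'(1)=0$, every input gives
$$\frac d{dt}\langle u,\phi\rangle=\langle u,\psi\rangle+\langle F(u),\phi\rangle\ge\langle u,\phi\rangle-d\int_0^1\phi.$$
The solution is therefore unbounded, with $\|u(t)\|\to\infty$, whenever $\langle u_0,\phi\rangle>d\int_0^1\phi$. ∎

## IV. Conclusions

For pointwise Lipschitz nonlinearities with one-sided slopes, one boundary input gives global stabilization at any rate whenever the two tangent systems are admissible. With $\gamma>0$ and linear coupling, one boundary measurement suffices for all such nonlinearities exactly when $\alpha\beta\ge0$.

Three questions remain open: whether the slope hypothesis can be dropped in the cooperative case, whether monotone nonlinear couplings admit invisible solutions, and how large the overshoot in (6) must be.

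## References

[1] A. Alalabi and K. Morris, "Boundary control and observer design via backstepping for a coupled parabolic–elliptic system," *Automatica*, vol. 174, 112154, 2025.

[2] K. Fenza, M. Labbadi and M. Ouzahra, "Boundary feedback and observer synthesis for a class of nonlinear parabolic–elliptic PDE systems," arXiv:2507.12615, 2025.

[3] I. Karafyllis and M. Krstic, "Small-gain-based boundary feedback design for global exponential stabilization of 1-D semilinear parabolic PDEs," arXiv:1809.04039, 2018.

[4] I. Karafyllis, "Lyapunov-based boundary feedback design for parabolic PDEs," arXiv:1905.01701, 2019.

[5] K. Liu, H.-C. Zhou, Z.-J. Han and X. Peng, "Observer design and boundary output feedback stabilization for semilinear parabolic system over general multidimensional domain," arXiv:2601.11948, 2026.

[6] M. Badra and T. Takahashi, "On the Fattorini criterion for approximate controllability and stabilizability of parabolic systems," arXiv:1401.7636, 2014.

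[7] E. Fernández-Cara, J. Limaco and S. B. de Menezes, "Null controllability for a parabolic-elliptic coupled system," arXiv:1204.3072, 2012.

[8] M. M. Bapu, "Local null controllability of a parabolic-elliptic chemotaxis system by a Neumann boundary control," arXiv:2611.02621, 2026.

[9] J. Limaco, R. M. Lobosco and L. P. Yapu, "Controllability of a semilinear system of parabolic equations with nonlocal terms," arXiv:2512.00445, 2025.

[10] J. Bentsman and K.-S. Hong, "Vibrational stabilization of nonlinear parabolic systems with Neumann boundary conditions," *IEEE Trans. Automat. Control*, vol. 36, 1991.

[11] A. Agrachev and A. Sarychev, "Navier–Stokes equations: controllability by means of low modes forcing," *J. Math. Fluid Mech.*, vol. 7, 2005.

[12] J.-M. Coron, S. Guerrero and L. Rosier, "Null controllability of a parabolic system with a cubic coupling term," *SIAM J. Control Optim.*, vol. 48, 2010.

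[13] J. Mallet-Paret and G. R. Sell, "Inertial manifolds for reaction diffusion equations in higher space dimensions," *J. Amer. Math. Soc.*, vol. 1, 1988.

[14] J.-M. Coron and E. Trélat, "Global steady-state controllability of one-dimensional semilinear heat equations," *SIAM J. Control Optim.*, vol. 43, 2004.

[15] D. L. Lukes, "Global controllability of nonlinear systems," *SIAM J. Control*, vol. 10, 1972.

[16] E. D. Sontag, "Conditions for abstract nonlinear regulation," *Inform. and Control*, vol. 51, 1981.

[17] H. Shim and A. R. Teel, "Asymptotic controllability and observability imply semiglobal practical asymptotic stabilizability by sampled-data output feedback," *Automatica*, vol. 39, 2003.

[18] E. Fernández-Cara, M. González-Burgos and L. de Teresa, "Boundary controllability of parabolic coupled equations," *J. Funct. Anal.*, vol. 259, 2010.

[19] E. Fernández-Cara, M. González-Burgos, S. Guerrero and J.-P. Puel, "Exact controllability to the trajectories of the heat equation with Fourier boundary conditions: the semilinear case," *ESAIM Control Optim. Calc. Var.*, vol. 12, pp. 466–483, 2006.

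## Appendix

### A. Useful results

**Lemma 1.** *Let $\mathcal X_T=C([0,T];X)\cap L^2(0,T;V)$.*

*(a) The equation $u_t=\Delta u+\mathcal N_s(u)+g$ has a unique solution in $\mathcal X_T$. It is Lipschitz in $(u_0,g)\in X\times L^2(0,T;V')$, uniformly in $s\in[0,\infty]$.*

*(b) If $z_t=\Delta z+g+\omega\delta_1$ and $\|g\|\le L\|z\|$, then*
$$\tfrac d{dt}\|z\|^2+\|z_x\|^2\le(2L+1)\|z\|^2+2\omega^2.$$
*If also $\omega=0$, then $\|z(t)\|\le e^{Lt}\|z(0)\|$ and $\|z(1)\|_V\le C\|z(0)\|$.*

*(c) As $s\to s_*$ in $[0,\infty]$, the solutions of $\Sigma_s$ converge in $\mathcal X_T$ to those of $\Sigma_{s_*}$, uniformly for bounded $(u_0,\omega)$.*

The next lemma is the standard cone property (compare [13]). It applies to free solutions and to differences of solutions with the same inputs.

**Lemma 2.** *Let $\mu_N-\mu_{N-1}\ge16L$, and put $m_N=(\mu_{N-1}+\mu_N)/2$. With $P,Q$ as in Section III-B, define*
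$$\mathcal C_\vartheta=\{z\ne0:\|Qz\|\le\vartheta\|Pz\|\},\qquad\vartheta\in\{\tfrac12,1\}.$$
*Let $z_t=\Delta z+g$ with $\|g\|\le L\|z\|$, and let $t\ge t_0$.*

*(a) If $z(t_0)\in\mathcal C_\vartheta$, then $z(t)\in\mathcal C_\vartheta$ and $\|Pz(t)\|\ge e^{-m_N(t-t_0)}\|Pz(t_0)\|$.*

*(b) If $z(t)\notin\mathcal C_1$, then $\|z(t)\|\le\sqrt2\,e^{-m_N(t-t_0)}\|z(t_0)\|$.*

**Lemma 3.** *The operator $A=\Delta+a+\kappa R$ has eigenvalues $\lambda_n=a-\mu_n+\kappa/(\gamma+\mu_n)$. They are distinct exactly when $\kappa\notin\mathcal R_\gamma$. In that case, the equation $z_t=Az+g+\omega\delta_1$ has the following properties.*

*(a) If $g=\omega=0$ and $y_z=0$ on $(0,1)$, then $z=0$.*

*(b) There is a linear map $q\in PX\mapsto\omega_q\in C[0,1]$ whose solutions, with $g=0$ and $z_q(0)=0$, satisfy*
$$\|z_q(1)-q\|\le\tfrac13,\qquad\sup_{t\le1}\|z_q(t)\|_{L^\infty}\le C\qquad(q\in B).$$

*(c) For each $m>0$ there is $C$ with the following property. Suppose that $\varrho>0$, $\varrho'\ge-m\varrho$ and $\|g(t)\|\le\varrho(t)$. Then some continuous input gives $\|z(t)\|_{L^\infty}\le C\varrho(t)$ for all $t\ge0$, with $z(0)=0$.*

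**Lemma 4.** *Fix $N$ as in Lemma 2. Let $u_n$ be free solutions of $\Sigma_1$ with $u_n(0)\in\mathcal C_1$. Suppose that $s_n=\|u_n(0)\|\to s_*\in[0,\infty]$ and $\|y_{u_n}\|_{L^2(0,n)}/s_n\to0$. Then $\Sigma_{s_*}$ has an invisible solution. If $0<s_*<\infty$, so does $\Sigma_1$.*

### B. Proof of lemmas

*Proof of Lemma 1.* Each $\mathcal N_s$ is $L$-Lipschitz on $X$, so (a) is standard. Part (b) follows from the energy identity, the trace bound $|y_z|\le\|z\|+\|z_x\|$, and the estimate $\|e^{t\Delta}\|_{X\to V}\le Ct^{-1/2}$ for $t\le1$.

For (c), $F_s\to F_{s_*}$ locally uniformly, and for every $K>0$
$$\|F_s(u)-F_{s_*}(u)\|_{L^1}\le\sup_{|r|\le K}|F_s(r)-F_{s_*}(r)|+2\operatorname{Lip}F\,\|u\|^2/K.$$
The same holds for $G$ and $H$, and $R:L^1\to L^\infty$ is bounded. Thus $\mathcal N_s\to\mathcal N_{s_*}$ in $L^1\subset V'$, uniformly on bounded subsets of $X$. Apply (a). ∎

*Proof of Lemma 2.* Put $p=\|Pz\|^2$ and $h=\|Qz\|^2$. Then
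$$p'\ge-2\mu_{N-1}p-2L(p+h),\qquad h'\le-2\mu_Nh+2L(p+h).$$
Hence $D=h-\vartheta^2p$ satisfies
$$D'\le-2m_ND-(\mu_N-\mu_{N-1})(h+\vartheta^2p)+4L(p+h)\le-2m_ND.$$
So $D\le0$ persists. While it holds, $p'\ge-2(\mu_{N-1}+2L)p\ge-2m_Np$. This proves (a).

In (b), part (a) shows that $p\le h$ on $[t_0,t]$. There $h'\le-2(\mu_N-2L)h\le-2m_Nh$, and the bound follows. ∎

*Proof of Lemma 3.* The first assertion follows from
$$\lambda_n-\lambda_k=(\mu_k-\mu_n)\Big(1+\frac\kappa{(\gamma+\mu_n)(\gamma+\mu_k)}\Big).$$
The Fourier coefficients satisfy $z_n'=\lambda_nz_n+g_n+e_n(1)\omega$, with $e_n(1)\ne0$.

In (a), the series $\sum e_n(1)z_n(0)e^{\lambda_nt}$ is analytic for $t>0$, so it vanishes identically. Its exponents are distinct and tend to $-\infty$, so all its coefficients vanish.

By duality and (a), the states reached at time 1 by continuous inputs are dense in $X$. Approximate a basis of $PX$ and extend linearly. The bound $|z_n(t)|\le C/(1+n^2)$ completes (b).

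For (c), choose $n_0\ge1$ with $\lambda_n\le-m-1$ for $n\ge n_0$. The first $n_0$ modes form a controllable system. Place their spectrum to the left of $-m-1$ by linear feedback. Since $\varrho(t')\le e^{m(t-t')}\varrho(t)$ for $t'\le t$, these modes and $\omega$ are bounded by $C\varrho$. The other modes satisfy $|z_n|\le C\varrho/(|\lambda_n|-m)$, which is summable in $n$. ∎

*Proof of Lemma 4.* The states $u_n(1)/s_n$ are bounded in $V$ by Lemma 1(b), and bounded away from zero in $X$ by Lemma 2(a). A subsequence therefore converges in $X$ to a nonzero limit. By Lemma 1, $u_n(1+\cdot)/s_n$ converges in every $\mathcal X_T$ to the free solution of $\Sigma_{s_*}$ issued from that limit. Its output vanishes. The last assertion follows by rescaling. ∎
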